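# When Is a Spurious Feature Forgotten? Exact Thresholds for Parity and Staircase Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

On the Boolean spurious features dataset of Qiu, Kuang and Goel, networks are observed to discard weakly correlated spurious features and to keep strongly correlated ones. We locate the boundary for global minimizers of the logistic loss with weight decay, over two-layer ReLU networks, when the core feature is a parity of even degree $c$. We prove four things. (1) There is a sharp threshold on the correlation, independent of the weight decay. (2) For a spurious parity of even degree $s<c$, the threshold is an explicit number of order $s/c$, and every minimizer splits into a core and a spurious subnetwork. (3) For a spurious threshold staircase and large $c$, it is an explicit number of order $\sqrt s/c^{3/2}$. Over a range of correlations above it there is no spurious subnetwork: the network keeps only the first step of the staircase and stores it inside core neurons. (4) This entanglement can defeat last layer retraining even when the network's output determines the label. Every fixed unbiased spurious feature has a threshold of order $c^{-1}$ or $c^{-3/2}$, the latter exactly when it correlates with a single input bit.

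## 1 Introduction

Qiu, Kuang and Goel [QKG24] introduced a dataset in which a Boolean core feature determines the label and a Boolean spurious feature agrees with it with probability $\lambda$. In their experiments a ReLU network divides into a core and a spurious subnetwork. The spurious one fades when $\lambda$ is near $0.6$ and survives when $\lambda$ is large. Their analysis assumes the division and does not locate the change of behavior.

We ask: *how weak must the correlation be for a spurious feature to be forgotten completely, and where is the feature stored when it is kept?*

Margin maximization cannot decide this, because the support of the data is the same for all $\lambda<1$. We instead solve the weight-decayed training problem itself. Writing $\rho=2\lambda-1$, our findings are as follows.

- **Forgetting has a sharp threshold.** Up to a value $\rho^*$, every minimizer ignores the spurious coordinates. Above it, none does, however small the weight decay.
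- **A spurious parity gets its own subnetwork.** The threshold is the ratio of the costs of representing the two parities. The division assumed in [QKG24] holds at every global minimizer.
- **A spurious staircase enters through the core neurons.** Its threshold is smaller, by a factor of order $\sqrt c$, than the one at which a separate spurious neuron would become useful.
- **The linear part of a spurious feature sets the exponent.** For a fixed feature, $\rho^*$ has order $c^{-3/2}$ if the linear part is nonzero, and order $c^{-1}$ otherwise.
- **Last layer retraining can fail on a one-bit shortcut.** This happens at global minimizers, on noiseless data, with the core feature present in the output.

### 1.1 Related Work

**Spurious features in Boolean models.** After [QKG24], the closest work is by LaBonte and Muthukumar [LM26]. For an XOR core and a one-bit shortcut, they prove that SGD learns the shortcut first, and that it dominates when the minority fraction vanishes. For constant correlation, they give preliminary evidence of retention and of disjoint subnetworks. Their theorem concerns the period before the core is learned, while ours concern the optimum.

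**Predictivity against complexity.** The idea that a network trades a feature's predictive value against its cost is well established. It has been developed through kernels [HMFM24], description length [M+26] and weight norms [TT26]. We know of no earlier exact forgetting threshold for a ReLU network with trainable hidden weights and a nonlinear core feature.

**Last layer retraining.** This method [KIW23] refits the output weights on balanced data. Ye, Zou and Zhang [YZZ23] prove that it can fail when the core feature is noisier than the spurious one. Chew and Wang [CW26] link its failures empirically to entangled features.

**Minimum-norm networks.** Ardeshir, Hsu and Sanford [AHS23] show that a degree-$k$ parity has cost $\Theta(k)$. We use their idea of averaging over sign patterns. Costs of Boolean functions on four and five bits are computed in [DR27]. Certifying optimal networks by duality is standard [Bac17, MEO+24]. Our use of a Fourier integral to reduce to equal weights follows Haagerup's proof of the Khintchine inequality [Haa81]. The main new ingredients are Lemmas 3–5.

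## 2 Dataset and Training Objective

The input $x\in\{\pm1\}^n$ has spurious coordinates $S=\{1,\dots,s\}$, a disjoint set $C$ of $c$ core coordinates, and any number of irrelevant coordinates. The label is
$$y=f_c(x)=\prod_{j\in C}x_j,\qquad c\ge2\text{ even}.$$
The spurious feature $f_s$ is a $\pm1$-valued function of $x_S$ with mean zero. Unmarked expectations and inner products refer to the uniform measure.

For $\lambda\in[\frac12,1)$, the training distribution is $\mathcal D_\lambda=\lambda\mathcal D_{\rm same}+(1-\lambda)\mathcal D_{\rm diff}$. Its two parts are uniform on $\{f_s=f_c\}$ and $\{f_s\ne f_c\}$, so its density is $1+\rho f_cf_s$.

**Spurious features.** We treat both families of [QKG24]: the parity $\prod_{j\in S}x_j$ for even $s$, and, for odd $s$, the threshold staircase
$$sc_s(x)=\operatorname{sgn}(x_1+x_1x_2+\dots+x_1\cdots x_s).$$

**Networks.** For $w\in\mathbb R^{n+1}$, let $L_w(x)=w_0+\sum_jw_jx_j$ and $\sigma_w=\max(0,L_w)$. A network is $h=\sum_{i=1}^pa_i\sigma_{w^{(i)}}$, of any fixed width $p\ge2^{c+1}$. With $\phi(z)=1/(1+e^{-z})$ and weight decay $\varepsilon>0$, a *minimizer* means a global minimizer of
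$$F=\mathbb E_{\mathcal D_\lambda}[-\log\phi(yh(x))]+\frac\varepsilon2\sum_i\big(a_i^2+\|w^{(i)}\|^2\big).$$
The *cost* of a network is $\sum_i|a_i|\,\|w^{(i)}\|$. Up to scaling and the signs of its entries, a neuron is

- *core* if $w=\mathbf 1_C$,
- *spurious* if $w=\mathbf 1_S$,
- *mixed* if $w=\mathbf 1_C+2e_1$.

**Constants.** For even $k\ge2$, put
$$G_k=2^{2-k}\binom{k-2}{k/2-1},\qquad N_k=\frac{2\sqrt k}{G_k}\sim\sqrt{2\pi}\,k .$$
Also put
$$\nu=\frac{G_c}2\Big(1-\frac2c\Big),\qquad \tau=\frac{G_c}2\Big(\sqrt{1+\tfrac4c}-1+\frac2c\Big)\sim\sqrt{\frac8\pi}\,c^{-3/2}.$$

## 3 Findings

**(F1) Forgetting has a sharp threshold.**

**Theorem 1.** *There is a number $\rho^*\ge0$, depending only on $c$ and $f_s$, such that for every $0<\varepsilon<1/(2N_c)$:*

1. *If $\rho\le\rho^*$, every minimizer computes $\gamma f_c$, where $\phi(-\gamma)=\varepsilon N_c$. If $\rho<\rho^*$, all its nonzero neurons are core.*
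2. *If $\rho>\rho^*$, the output of every minimizer depends on $x_S$.*

The condition on $\varepsilon$ says exactly that $\gamma>0$. Strictly below the threshold, the spurious feature is absent from the hidden layer as well as from the output.

**(F2) A spurious parity gets its own subnetwork.**

**Theorem 2.** *Let $f_s$ be a parity of even degree $2\le s<c$. Then*
$$\rho^*=N_s/N_c=\Theta(s/c).$$
*For all $\varepsilon>0$ and all $\rho$, every nonzero neuron of every minimizer is core or spurious, and $h=\gamma_cf_c+\gamma_sf_s$. If $\rho>\rho^*$ and $2\varepsilon N_c\le1-\rho$, the coefficients are given by*
$$\phi(-\gamma_c\mp\gamma_s)=\varepsilon\,\frac{N_c\pm N_s}{1\pm\rho}.$$

This proves Assumption 1 of [QKG24] at the optimum, up to a constant moved between the two subnetworks. Above the threshold, letting $\varepsilon\to0$ gives
$$\gamma_c\to\infty,\qquad\gamma_s\to\operatorname{artanh}\rho-\operatorname{artanh}\rho^*>0 .$$

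For the degrees $s=4$ and $c=10$ used in [QKG24], the threshold is $\lambda^*\approx0.673$. This agrees with their observation of forgetting near $0.6$ and retention at high $\lambda$. The comparison is only suggestive, since their default runs have no weight decay.

**(F3) A spurious staircase enters through the core neurons.**

**Theorem 3.** *There are absolute constants $c_0$ and $\kappa>0$ with the following property. Let $c\ge c_0$, let $f_s=sc_s$ with $s\le c^2$ odd, and put $\xi=G_{s+1}$. Then*
$$\rho^*=\tau/\xi=\Theta\big(\sqrt s/c^{3/2}\big).$$
*Suppose that $\rho^*<\rho\le\kappa\sqrt s/c$, or that $s=1$ and $\rho^*<\rho<1$. If $2\varepsilon N_c\le1-\rho\xi$, then every minimizer computes*
$$h=\gamma_cf_c+\gamma_1x_1,\qquad\phi(-\gamma_c\mp\gamma_1)=\varepsilon N_c\,\frac{1\pm\tau}{1\pm\rho\xi},$$
*with $\gamma_1>0$. Every nonzero neuron is core or mixed.*

So the network relies on the shortcut, yet every nonzero neuron has at least a fraction $c/(c+4)$ of its squared input weight on core coordinates. Sorting neurons by where their weight lies would report no spurious subnetwork. For a one-bit shortcut this holds even as $\lambda\to1$.

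**(F4) The linear part sets the exponent.**

**Theorem 4.** *Fix any unbiased $f_s$ and let $c\to\infty$. Then $\rho^*=\Theta(c^{-3/2})$ if $\mathbb E[x_jf_s]\ne0$ for some $j$, and $\rho^*=\Theta(c^{-1})$ otherwise. The implied constants depend on $f_s$.*

**(F5) Last layer retraining can fail on a one-bit shortcut.**

In Theorem 2, whenever $\gamma_c>0$, deleting the spurious neurons and adjusting an output bias gives a perfect classifier. A simpler shortcut can be harder to remove.

**Theorem 5.** *Let $c\ge c_0$, $f_s=x_1$ and $\tau<\rho<1$. There is a nonempty open interval of values of $\varepsilon$ on which every minimizer computes a positive multiple of $\nu f_c+x_1$. In particular, its output determines the label. Nevertheless, every new last layer $h'=a_0'+\sum_ia_i'\sigma_{w^{(i)}}$ satisfies*
$$\mathbb E_{\mathcal D_{\rm diff}}[yh']=-\frac{1-\nu}{1+\nu}\,\mathbb E_{\mathcal D_{\rm same}}[yh'].$$
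*Hence no last layer has positive mean margin on both groups.*

## 4 Theoretical Explanation

**Setup and notation.** The negative gradient of the loss with respect to the function $h$ is the *residual*
$$r_h=(f_c+\rho f_s)\,\phi(-f_ch).$$
We use the closed convex set
$$\mathcal K=\{r:\ N_c|\langle r,\sigma_w\rangle|\le\|w\|\text{ for all }w\}.$$
A nonzero $w$ is *tight* for $r$ if equality holds. The letter $K$ denotes absolute constants that may change between uses.

**Outline.** We construct a candidate network and certify it by bounding the correlation of its residual with every neuron. The equality cases then identify the neurons of all minimizers. All proofs are in Appendix B.

**Lemma 1.** *Suppose $h^*$ is computed by a network of width at most $p$ and cost $\Gamma$. Suppose also that $r=r_{h^*}$ satisfies $\langle r,h^*\rangle=\varepsilon\Gamma$, and $|\langle r,\sigma_w\rangle|\le\varepsilon\|w\|$ for all $w$. Then every minimizer computes $h^*$. Each of its nonzero neurons satisfies $|a|=\|w\|$ and $\operatorname{sgn}(a)\langle r,\sigma_w\rangle=\varepsilon\|w\|$.*

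**One bit is cheap once the core is present.**

**Lemma 2.**

1. *A parity $\chi$ of even degree $k\ge2$ is computed by $2^k$ neurons at cost $N_k$. Moreover $N_k|\langle\chi,\sigma_w\rangle|\le\|w\|$, with equality exactly when $w$ is a multiple of a sign vector on the support of $\chi$.*
2. *The function $\nu f_c+x_1$ is computed by $2^c$ mixed neurons at cost $\sqrt{c+4}=N_c(\nu+\tau)$.*

Computing $x_1$ alone costs at least $1$. Adding it to a network that already computes enough of $f_c$ costs only $N_c\tau\sim4/\sqrt c$. This is the source of the exponent $3/2$.

**Two parities gain nothing from sharing neurons.**

**Lemma 3.** *If $f_s$ is a parity of even degree $2\le s<c$, then for all $w\ne0$,*
$$N_c|\langle f_c,\sigma_w\rangle|+N_s|\langle f_s,\sigma_w\rangle|\le\|w\|,$$
*with equality only for core and spurious neurons.*

**The mixed neurons are optimal, and remain so under perturbation.**

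**Lemma 4.** *There are absolute constants $c_1$ and $\zeta>0$ with the following property. Let $c\ge c_1$. Let $q_1,q_2$ be real functions of the non-core coordinates such that*
$$\mathbb Eq_1=0,\qquad\|q_1\|_\infty\le\zeta/c,\qquad\|q_2\|_\infty\le\zeta,$$
$$|\mathbb E[q_2e^{i\theta\cdot x}]|\le(\zeta/c)\min(1,\|\theta\|^2)\quad\text{for all real }\theta.$$
*Then $r=(1+q_1)f_c+\tau x_1+q_2$ lies in $\mathcal K$, and every tight neuron is core or mixed. A tight mixed neuron satisfies $\langle f_c,\sigma_w\rangle=\nu\langle x_1,\sigma_w\rangle$. On the unit sphere, the gap $1-N_c|\langle r,\sigma_w\rangle|$ is at least a positive multiple of the distance from $w$ to the tight neurons.*

**The higher steps of a staircase are such a perturbation.**

**Lemma 5.** *For odd $s$, we have $sc_s=x_1(\xi+g)$, where $\xi=G_{s+1}\le s^{-1/2}$ and $g$ is a mean-zero function of $x_2,\dots,x_s$. For all real $\theta$,*
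$$|\mathbb E[x_1g\,e^{i\theta\cdot x}]|\le Ks^{-1/2}\min(1,\|\theta\|^2).$$

With formula (A.2) below, this gives $|\langle sc_s,\sigma_w\rangle|\le K\|w\|/\sqrt s$. So adding a neuron without core weights to the core network helps only when $\rho\gtrsim\sqrt s/c$. Mixed neurons already help at order $\sqrt s/c^{3/2}$.

## 5 Conclusion

For two even parities, relative complexity determines exactly when the spurious feature is forgotten, and the two-subnetwork picture is correct. For staircases, the relevant quantity is the extra cost of the shortcut given the core, which is much smaller than its cost alone.

These results concern global minimizers of the population objective, and we do not prove that SGD reaches them. We have not computed $c_0$. For staircases with $s>1$ and $\rho>\kappa\sqrt s/c$, we prove retention but do not describe the minimizers. A staircase as the core feature also remains open.

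# Appendix

## A Background

### A.1 Sums of signs and a Fourier formula

Let $X_k$ be a sum of $k$ independent signs, with $k\ge2$ even. The standard central binomial estimates give
$$\max_j\Pr(X_k=j)=G_{k+2}\le\sqrt{2/(\pi k)}\le G_k.\tag{A.1}$$
We also use $\mathbb EX_k^4=3k^2-2k$ and $\mathbb E|X_k|=kG_{k+2}$. Since $\sqrt k\,G_{k+2}$ increases with $k$, we have $\mathbb E|X_k|\ge\frac34\sqrt k$ for $k\ge4$.

Let $d\mu=\frac2\pi t^{-2}dt$ on $(0,\infty)$, so that $|z|=\int(1-\cos tz)\,d\mu$. For real $r$ with $\mathbb Er=0$, it follows that
$$2\langle r,\sigma_w\rangle=\mathbb E[rL_w]-\int\operatorname{Re}\mathbb E[re^{itL_w}]\,d\mu.\tag{A.2}$$
For a set $A$ of even size $k$, the AM–GM inequality gives
$$\prod_{j\in A}|\sin tw_j|\le\frac1k\sum_{j\in A}\sin^ktw_j,\qquad\prod_{j\in A}|\cos tw_j|\le\frac1k\sum_{j\in A}\cos^ktw_j.\tag{A.3}$$

### A.2 The response of an equal-weight neuron to a shift

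Put $m=k/2-1$ and $\iota_k=(-1)^m$. Let $\psi_k$ be the even function that linearly interpolates the values
$$\psi_k(2j)=(-1)^jb_j,\qquad b_j=\binom{2m}{m+j}\Big/\binom{2m}m.$$

**Lemma A.** *Let $\chi$ be the product of the signs in $X_k$. Then*
$$\iota_k\,\mathbb E\big[\chi\,|X_k+z|\big]=\int\sin^kt\,\cos tz\,d\mu=G_k\psi_k(z).$$
*The function $\psi_k$ is $(1-\frac1k)$-Lipschitz, and*
$$\psi_k(z)=1-\Big(1-\frac1k\Big)|z|\ \text{ for }|z|\le2,\qquad\psi_k(z)\le\frac1{1+z^2/(2k)}\ \text{ for }|z|\ge2.$$

*Proof.* The first equality follows from $\mathbb E[\chi e^{itX_k}]=(i\sin t)^k$. Averaging over two of the signs gives
$$\mathbb E\big[x_1x_2|x_1+x_2+z|\big]=(1-|z|/2)_+.$$
Averaging over the other $2m$ signs gives the second equality.

The $b_j$ are nonincreasing for $j\ge0$, with $b_0=1$ and $b_1=1-2/k$. This gives the Lipschitz bound and the formula for $|z|\le2$.

For $1\le j\le m$,
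$$\frac1{b_j}=\prod_{l=1}^j\Big(1+\frac{2l-1}{m-l+1}\Big)\ge1+\frac{2j^2}k,$$
while $b_j=0$ for $j>m$. For $|z|\ge2$, write $|z|/2=j+\delta$ with $j\ge2$ even and $|\delta|\le1$. Then $\psi_k(z)\le(1-|\delta|)b_j$. The last claim follows at once if $\delta\le0$. If $\delta>0$, it follows from $(1-\delta)(j+\delta)^2\le j^2$. ∎

## B Theory

### B.1 Certificates and the existence of a threshold

*Proof of Lemma 1.* Let $\mathcal L$ be the loss term of $F$. It is strictly convex in $h$, because $\mathcal D_\lambda$ has full support. Hence
$$F\ge\mathcal L(h^*)+\langle r,h^*\rangle+\sum_i\Big[\frac\varepsilon2\big(a_i^2+\|w^{(i)}\|^2\big)-a_i\langle r,\sigma_{w^{(i)}}\rangle\Big],$$
with equality only if $h=h^*$. Each bracket is nonnegative, so $F\ge\mathcal L(h^*)+\varepsilon\Gamma$. The given network attains this value after rescaling each neuron so that $|a|=\|w\|$. Therefore every minimizer has $h=h^*$ and all brackets zero. ∎

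*Proof of Lemma 2.* Let $u$ be a uniform sign vector on the support of $\chi$, and put $a(u)=\iota_k\chi(u)$. Substituting $u_j\mapsto u_jx_j$ and using Lemma A gives
$$\mathbb E_u[a(u)(u\cdot x)_+]=\tfrac12G_k\chi(x).$$
This is a representation of $\chi$ at cost $N_k$.

By (A.2), (A.3) and Lemma A,
$$N_k|\langle\chi,\sigma_w\rangle|\le k^{-1/2}\sum_j|w_j|\le\|w\|,$$
where the sum runs over the support of $\chi$. Equality in the last step requires a multiple of a sign vector on that support. Such vectors attain equality throughout by Lemma A.

For part 2, take $k=c$ and $a(u)=-\iota_cf_c(u)$. We have $a(-u)=a(u)$, so the sign of a shift inside the absolute value below does not matter. Thus
$$\mathbb E_u\big[a(u)\,(u\cdot x+2a(u)x_1)_+\big]=x_1+\tfrac12\mathbb E_u\big[a(u)\,|u\cdot x+2|\big]=x_1+\nu f_c(x).$$
The cost is $\sqrt{c+4}$. ∎

*Proof of Theorem 1.* The indicator of any vertex of the cube is a neuron, so $\mathcal K$ is bounded. It contains $f_c$ by Lemma 2. Define
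$$\rho^*=\max\{\rho\ge0:\ f_c+\rho f_s\in\mathcal K\}.$$
The function $\gamma f_c$ has a representation of cost $\gamma N_c$, and its residual is $\varepsilon N_c(f_c+\rho f_s)$. So Lemma 1 applies when $\rho\le\rho^*$.

If $\rho<\rho^*$, then $f_c+\rho f_s$ is a convex combination of $f_c$ and $f_c+\rho^*f_s$, with positive weight on $f_c$. Its tight neurons are therefore tight for $f_c$, hence core.

Now let $\rho>\rho^*$, and suppose the output of some minimizer ignores $x_S$. Any such network has the same objective value as at $\rho=0$. So the balanced $2^c$-neuron network for $\gamma f_c$, which is optimal at $\rho=0$, is also a minimizer. But its residual satisfies $|\langle r,\sigma_w\rangle|>\varepsilon$ for some unit $w$. Adding the neuron $(\pm\sqrt t,\sqrt t\,w)$ lowers $F$ for small $t>0$, a contradiction. ∎

### B.2 Spurious parities

*Proof of Lemma 3.* For $\alpha,\beta\ge0$, define
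$$W(\alpha,\beta)=\int\Big[\frac{\sqrt c}{G_c}\sin^c(t\alpha)\cos^s(t\beta)+\frac{\sqrt s}{G_s}\cos^c(t\alpha)\sin^s(t\beta)\Big]d\mu.$$
We claim that
$$W(\alpha,\beta)\le\sqrt{c\alpha^2+s\beta^2},\quad\text{strictly if }\alpha\beta>0.\tag{B.1}$$
Given the claim, (A.2), (A.3) and concavity of the square root bound the left side of the lemma by
$$\frac1{cs}\sum_{j\in C,\,l\in S}W(|w_j|,|w_l|)\le\frac1{cs}\sum_{j,l}\sqrt{cw_j^2+sw_l^2}\le\|w\|.$$
Equality forces $w_C=0$ or $w_S=0$. Lemma 2 then identifies the neuron.

It remains to prove (B.1). It is an equality if $\alpha\beta=0$. Otherwise, Lemma A and the identity $\cos^kt=\mathbb E\cos(tX_k)$ give
$$W=\sqrt c\,\alpha I+\sqrt s\,\beta J,\qquad I=\mathbb E\psi_c(\beta X_s/\alpha),\qquad J=\mathbb E\psi_s(\alpha X_c/\beta).$$
The integral form shows that $\mathbb E\psi_l(zX_k)$ lies in $[0,1]$ and is nonincreasing in even $k$. We refer to this as monotonicity.

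**Case 1: $\beta\le\alpha$.** Replacing $X_s$ by $X_2$ gives $I\le1-(1-\frac1c)\beta/\alpha$. Since $c(1-\frac1c)^2>c-2\ge s$ and $J\le1$, we get $W<\sqrt c\,\alpha$.

In the remaining cases, scale so that $\alpha<\beta=1$. Put $A=\alpha\sqrt c$ and $u=A/\sqrt s$. By Lemma A and Cauchy–Schwarz,
$$1-I\ge\mathbb E\frac{X_s^2}{2A^2+X_s^2}\ge\frac{s^2}{2A^2s+3s^2-2s}=\frac1{2u^2+3-2/s}.$$
So it suffices to show
$$J<R(u):=\sqrt{1+u^2}-u+\frac u{2u^2+3-2/s}.$$
Note that $uR(u)$ is increasing. We will also use, for $\ell>0$,
$$\mathbb E\Big(1-\frac\ell2|X_c|\Big)_+\le G_{c+2}\sum_{j\in\mathbb Z}(1-\ell|j|)_+\le\frac{G_{c+2}}\ell\max\Big(\ell,\frac98\Big).\tag{B.2}$$
The last step is clear for $\ell\ge1$. For $\ell<1$, put $j_0=\lfloor1/\ell\rfloor$. Then $\ell$ times the sum equals
$$\ell(2j_0+1)-\ell^2j_0(j_0+1)\le\frac{(2j_0+1)^2}{4j_0(j_0+1)}\le\frac98 .$$

**Case 2: $s=2$.** Here $\psi_2(z)=(1-|z|/2)_+$. If $u\ge1$, then (B.2) and (A.1) give
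$$uJ\le\frac9{8\sqrt\pi}<0.64<R(1)\le uR(u).$$
If $u\le1$, use $\psi_2(z)\le(1-|z|/4)^2$ to get
$$J\le1-\tfrac38A+\tfrac1{16}A^2\le1-\tfrac u2+\tfrac{u^2}8 .$$
In this range $\sqrt{1+u^2}\ge1+0.4u^2$ and $\frac u{2+2u^2}\ge\frac u2-\frac{u^2}4$. Hence $R(u)\ge1-\frac u2+0.15u^2>J$.

**Case 3: $s\ge4$ and $u\ge\frac34$.** We have $\sin^s\le\sin^4$, $G_4=\frac12$ and $\psi_4(z)\le(1-\frac34|z|)_+$. With $\ell=3\alpha/2$ in (B.2), these give
$$G_sJ\le\tfrac12\mathbb E\psi_4(\alpha X_c)\le\frac{G_{c+2}}{2\alpha}.$$
By (A.1), $uJ\le\frac12$. On the other hand, $uR(u)\ge\frac38+\frac3{22}>\frac12$.

**Case 4: $s\ge4$ and $u<\frac34$.** Here $R(u)>\max(1-u,\frac12)$. By Lemma A,
$$\psi_s(z)\le1-\big(1-\tfrac1s\big)\big(|z|-2(|z|-2)_+\big).$$
Also $(|z|-2)_+\le\frac{27}{2048}z^4$. So for even $k\ge4$ with $A_k:=\alpha\sqrt k\le\sqrt2$,
$$\mathbb E\psi_s(\alpha X_k)\le1-\tfrac34\Big(\tfrac34A_k-\tfrac1{12}A_k^4\Big)\le1-\tfrac12\min(A_k,1).\tag{B.3}$$
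If $A\le1$, take $k=c$ to get $J\le1-A/2\le1-u$.

If $A>1$, let $k\le c$ be the least even integer with $A_k\ge1$. When $k\ge4$, we have $A_k\le\sqrt2$, so (B.3) and monotonicity give $J\le\frac12$. When $k=2$, we have $\alpha\ge1/\sqrt2$, and monotonicity gives $J\le1-\frac34\alpha<\frac12$. ∎

*Proof of Theorem 2.* For $h=\gamma_cf_c+\gamma_sf_s$ and $\phi_\pm=\phi(-\gamma_c\mp\gamma_s)$, the residual is $r_cf_c+r_sf_s$, where
$$r_c=\lambda\phi_++(1-\lambda)\phi_-,\qquad r_s=\lambda\phi_+-(1-\lambda)\phi_-.\tag{B.4}$$
Choose $(\gamma_c,\gamma_s)$ to minimize the convex function $\mathcal L(h)+\varepsilon(N_c|\gamma_c|+N_s|\gamma_s|)$. The optimality conditions are
$$r_c\in\varepsilon N_c\,\partial|\gamma_c|,\qquad r_s\in\varepsilon N_s\,\partial|\gamma_s|.$$
By Lemmas 2 and 3, the hypotheses of Lemma 1 hold, and every nonzero neuron of a minimizer is core or spurious.

Lemma 3 gives $\rho^*\ge N_s/N_c$. Testing against a spurious neuron gives the reverse inequality.

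Under the stated conditions, the displayed values in the theorem satisfy $0<\phi_+<\phi_-\le\frac12$. So $\gamma_c\ge\gamma_s>0$. They also give $r_c=\varepsilon N_c$ and $r_s=\varepsilon N_s$, so they solve the optimality conditions. ∎

### B.3 Optimality of mixed neurons

*Proof of Lemma 4.* Write $G=G_c$ and $M=G/\sqrt c=2/N_c$, and note that $\tau\le2G/c$. In this proof, $o(1)$ tends to zero as $c\to\infty$ and $\zeta\to0$, uniformly in everything else.

Negating a core weight negates the correlation with $(1+q_1)f_c$ and preserves the correlation with $\tau x_1+q_2$. So it suffices to assume $w_j\ge0$ on $C$, and to compare $M\|w\|$ with
$$\Psi(w)=2\langle\tilde r,\sigma_w\rangle,\qquad\tilde r=\eta(1+q_1)f_c+\eta'(\tau x_1+q_2),$$
for all $\eta,\eta'\in\{\pm1\}$. Let $v$ collect the non-core entries of $w$, including the bias. Put $V=\|v\|$ and $\mathcal V=\{0,\pm2e_1\}$.

**Step 1: reduction to equal core weights.** For $\alpha\ge0$, define
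$$H(\alpha,v)=\tau|v_1|+\int\sin^c(t\alpha)\Big(|\cos tv_1|+\frac\zeta c\Big)d\mu+\Big(\tau+\frac\zeta c\Big)\int\cos^c(t\alpha)\min(1,t^2V^2)\,d\mu .$$
By (A.2) and (A.3),
$$\Psi(w)\le\frac1c\sum_{j\in C}H(w_j,v).$$
For the term $\tau x_1$, we used that the real part in (A.2) contains the factor $\sin(tv_1)\sin(tw_0)$. Put
$$\Phi(\alpha,v)=\frac cG\Big(M\sqrt{c\alpha^2+V^2}-H(\alpha,v)\Big).$$
This function is homogeneous of degree one in $(\alpha,v)$.

**Step 2: a lower bound on $\Phi$.** We claim
$$\Phi(\alpha,v)\ge\begin{cases}V,&V\ge10\alpha,\\[2pt]\alpha\big(\tfrac12\operatorname{dist}(v/\alpha,\mathcal V)^2-o(1)\big),&V<10\alpha.\end{cases}\tag{B.5}$$
The last integral in $H$ is at most $4V/\pi\le2G\sqrt c\,V$. For $\alpha=0$, this gives $\Phi\ge(1-o(1))\sqrt c\,V-2V\ge V$.

Now take $\alpha=1$. Splitting that integral at the odd multiples of $\pi/2$ also bounds it by
$$G_{c+2}\Big(V^2+\frac2{\pi^2}\sum_{k\ge1}\big(k-\tfrac12\big)^{-2}\Big)\le G(V^2+1).$$
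Put $Q=\min(V^2,\sqrt c\,V)$ and $D(z)=\frac c4(1-\psi_c(2z))$. The inequality $|\cos z|\le(3+\cos2z)/4$ and Lemma A give
$$\Phi(1,v)\ge c\big(\sqrt{1+V^2/c}-1\big)+D(v_1)-2|v_1|-o(1)(1+Q).$$
The first term is at least $0.4Q$. If $V\ge10$ and $c\ge100$, then $Q\ge10V$, and so $\Phi\ge V$.

If $V<10$, the first term is $V^2/2-o(1)$. It then suffices to show, for $0\le z\le10$,
$$z^2/2+D(z)-2z\ge\operatorname{dist}(z,\{0,2\})^2-o(1).$$
For $z\ge2$, Lemma A gives $D(z)\ge z^2/2-o(1)$, which is enough. On $[0,1]$ and on $[1,2]$, the function $D$ is linear, with $D(0)=0$, $D(1)\ge3$ and $D(2)\ge2-o(1)$. Thus $D(z)\ge\min(3z,4-z)-o(1)$ on $[0,2]$, and the left side is at least $\min(z,2-z)-o(1)$. This proves (B.5).

**Step 3: localization.** Suppose $w\ne0$ and $\Psi(w)\ge M\|w\|$. By (B.5), $w_C\ne0$. Scale $w$ so that its core entries have mean $1$.

For $j\in C$, put $n_j=\sqrt{cw_j^2+V^2}$, and let $\bar n$ be the mean of the $n_j$. Their root mean square is $\|w\|$, so $\bar n\le\|w\|$. Step 1 gives
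$$\sqrt c\,(\|w\|-\bar n)+\frac1c\sum_{j\in C}\Phi(w_j,v)\le0.\tag{B.6}$$
By (B.5), we have both $\Phi(\alpha,v)\ge V-11\alpha$ and $\Phi(\alpha,v)\ge-o(1)\alpha$. Hence $V\le11$ and $\sqrt c\,(\|w\|-\bar n)=o(1)$. Since $\bar n\le\sqrt c+11$,
$$\frac1c\sum_j(n_j-\bar n)^2=\|w\|^2-\bar n^2=o(1).$$
By convexity, $\bar n=\sqrt{c\alpha_0^2+V^2}$ for some $\alpha_0\ge1$. For large $c$,
$$|n_j-\bar n|=\frac{c\,|w_j-\alpha_0|\,(w_j+\alpha_0)}{n_j+\bar n}\ge\frac{\sqrt c}2|w_j-\alpha_0|.$$
Therefore $\sum_{j\in C}(w_j-1)^2\le\sum_{j\in C}(w_j-\alpha_0)^2=o(1)$.

By (B.6), some $j$ has $\Phi(w_j,v)\le0$. Then (B.5) gives $\operatorname{dist}(v,\mathcal V)=o(1)$. We conclude that
$$w=w^*+\delta,\qquad w^*=\mathbf 1_C+2me_1,\quad m\in\{0,\pm1\},\qquad\sum_{j\in C}\delta_j=0,\qquad\|\delta\|=o(1).$$

**Step 4: the values at $w^*$.** The hypothesis on $q_2$, taken near $\theta=0$, makes $q_2$ orthogonal to all affine functions. Together with $\mathbb Eq_1=0$ and Lemma A, this gives
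$$\Psi(w^*)=\eta\,\iota_cG\,\psi_c(2m)+2m\eta'\tau\le M\|w^*\|.\tag{B.7}$$
Equality holds exactly when $\eta=(-1)^m\iota_c$ and $m\eta'\ge0$. If $\eta$ has the other sign, then $\Psi(w^*)\le0$.

**Step 5: the local estimate.** We show that there are absolute constants $\delta_0,K>0$ such that
$$\Psi(w^*+\delta)\le M\|w^*+\delta\|-G\|\delta\|/K\quad\text{whenever }\|\delta\|\le\delta_0\text{ and }\sum_{j\in C}\delta_j=0.\tag{B.8}$$
Write $L=L_{w^*}=X_c+2mx_1$. Write $\Lambda=L_\delta=\Lambda_C+\Lambda'$, split into its core and non-core parts. With $\operatorname{sgn}0=0$,
$$2(L+\Lambda)_+-2L_+=(1+\operatorname{sgn}L)\Lambda+\mathbf 1_{L=0}|\Lambda|+E,\qquad0\le E\le\mathbf 1_{L\ne0}\frac{2\Lambda^4}{|L|^3}.\tag{B.9}$$

*Conditional moments.* Given $X_c$, the core signs are exchangeable, so $\Lambda_C$ has mean zero. Its fourth moment is a combination, with bounded coefficients, of products of power sums of $\delta_C$ of total degree four. The products containing $\sum_C\delta_j$ vanish, and the others are at most $\|\delta\|^4$. Hence
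$$\mathbb E[\Lambda^4\mid X_c,x_1]\le K\|\delta\|^4.$$
The conditional second moment of $\Lambda_C$ is $\big(1-\frac{X_c^2-c}{c(c-1)}\big)\|\delta_C\|^2$. This is at least $\|\delta_C\|^2$ on $\{L=0\}$. Given $L=0$, the non-core coordinates are still uniform, so $\mathbb E[\Lambda^2\mid L=0]\ge\|\delta\|^2$.

Since $G/2\le\Pr(L=0)\le G$, Hölder's inequality gives
$$G\|\delta\|/K\le\mathbb E\big[\mathbf 1_{L=0}|\Lambda|\big]\le KG\|\delta\|.\tag{B.10}$$

*The remainder.* The variable $L$ takes each even value with probability at most $G$, and $|\tilde r|\le2$. Summing over these values gives $|\langle\tilde r,E\rangle|\le KG\|\delta\|^4$.

*The linear term.* The function $\tilde r(1+\operatorname{sgn}L)$ is symmetric in the core coordinates, so $\Lambda_C$ contributes nothing. Let $\mathbb E_C$ average over those coordinates. For even integers $l$, we have $\operatorname{sgn}l=(|l+2|-|l-2|)/4$. Lemma A therefore gives
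$$|\mathbb E_C[f_c\operatorname{sgn}L]|\le\tfrac G4\big(1-\psi_c(4)\big)\le KG/c.$$
Also $\mathbb E_Cf_c=0$, $|\mathbb E_C\operatorname{sgn}L|\le2G$, and $\mathbb E[(\tau x_1+q_2)\Lambda']=\tau\delta_1$. So the linear term contributes at most
$$\big(KG/c+\tau+2G(\tau+\zeta)\big)\|\delta\|=o(1)\,G\|\delta\|.$$

*Combining the terms.* Suppose first that $\eta=(-1)^m\iota_c$. On $\{L=0\}$ we have $f_c=(-1)^{c/2+m}=-\eta$, so $\tilde r\le-\frac12$ there. By (B.10), the middle term of (B.9) contributes at most $-G\|\delta\|/K$. For small $\delta_0$, this dominates the other two terms. It also dominates the change in $M\|w\|$, which is at most $G\|\delta\|/\sqrt c$. With (B.7), this proves (B.8).

For the other sign of $\eta$, the same estimates give $\Psi(w^*+\delta)\le KG\|\delta\|$, while $M\|w^*+\delta\|\ge G/2$. So (B.8) holds in this case too.

**Conclusion.** Choose $c_1$ large and $\zeta$ small enough that Step 3 yields $\|\delta\|\le\delta_0$. Then $\Psi(w)\ge M\|w\|$ forces $\delta=0$ and equality in (B.7). Thus $r\in\mathcal K$, and all tight neurons are core or mixed.

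For a mixed neuron with unit core entries, the correlations with $f_c$ and $x_1$ have absolute values $\nu$ and $1$. Equality in (B.7) says that they have the same sign. Finally, the linear growth of the gap follows from (B.8) near the finitely many tight unit vectors, and from compactness elsewhere. ∎

### B.4 Threshold staircases

*Proof of Lemma 5.* The prefix products $z_k=x_1\cdots x_k$ are independent signs, and $sc_s=\operatorname{sgn}Z$ with $Z=\sum_kz_k$. Each $z_k$ has correlation $\xi=G_{s+1}$ with $sc_s$, this being the probability that the other $s-1$ signs sum to zero. Parseval's identity gives $\xi\le s^{-1/2}$. The function $x_1sc_s$ does not depend on $x_1$, which gives the stated decomposition.

The main step is a bound against all product functions. We claim that if $\Pi=\prod_{k=1}^s(\alpha_k+\beta_kx_k)$, with complex coefficients satisfying $|\alpha_k|^2+|\beta_k|^2=1$, then
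$$|\mathbb E[sc_s\Pi]|\le K/\sqrt s.\tag{B.11}$$

Since $Z$ is odd, the Dirichlet kernel gives
$$\operatorname{sgn}Z=\frac2\pi\int_0^{\pi/2}\frac{\sin uZ}{\sin u}\,du.$$
Define matrices indexed by $\{0,1\}$:
$$U=\begin{pmatrix}\cos u&i\sin u\\i\sin u&\cos u\end{pmatrix},\qquad D_k=\begin{pmatrix}\alpha_k&0\\0&\beta_k\end{pmatrix},\qquad T_k=D_kU\cdots D_sU,\qquad T_{s+1}=\mathrm{Id}.$$
Expand $e^{iuZ}=\prod_k(\cos u+iz_k\sin u)$. The monomial $\prod_kx_k^{\epsilon_k}$, with $\epsilon_{s+1}=0$, arises by choosing $z_k$ exactly when $\epsilon_k\ne\epsilon_{k+1}$. Its coefficient is odd in $u$ exactly when $\epsilon_1=1$. Therefore
$$i\,\mathbb E[\Pi\sin uZ]=(T_1)_{10}.$$

Put $\omega=\max(\cos u,\sin u)$. The Frobenius norm of $D_kUD_{k+1}$ is at most $\omega$, and all factors are contractions. Hence
$$\|T_k\|\le\omega^{\lfloor(s-k+1)/2\rfloor}.$$
This bounds the contribution of $u\ge\pi/4$ by $K/\sqrt s$.

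For $u\le\pi/4$, put $B_k=|\beta_1\cdots\beta_k|$. Iterating
$$(T_k)_{10}=\beta_k\big(\cos u\,(T_{k+1})_{10}+i\sin u\,(T_{k+1})_{00}\big)$$
gives
$$|(T_1)_{10}|\le\sin u\sum_{k=1}^sB_k\,\omega^{k-1}|(T_{k+1})_{00}|.$$
The terms with $k\ge s-1$ are each at most $2\omega^{s/2}$. For $k\le s-2$,
$$|(T_{k+1})_{00}|\le|\alpha_{k+1}|\big(|\alpha_{k+2}|+u\big)\|T_{k+3}\|,\qquad\omega^{k-1}\|T_{k+3}\|\le2\omega^{s/2}.$$
Both $|\alpha_{k+1}|^2$ and $|\alpha_{k+2}|^2$ are at most $2(1-|\beta_{k+1}\beta_{k+2}|)$. Thus
$$B_k|\alpha_{k+1}|\big(|\alpha_{k+2}|+u\big)\le4(B_k-B_{k+2})+u^2.$$
The sum telescopes, giving
$$\frac{|(T_1)_{10}|}{\sin u}\le2(10+su^2)\,e^{-su^2/4}.$$
Integrating in $u$ proves (B.11).

Now let $\theta'=(\theta_2,\dots,\theta_s)$, and put $\Theta(z)=\mathbb E[g\,e^{iz\theta'\cdot x}]$ for complex $z$. The product function $x_1e^{iz\theta'\cdot x}$ has $L^2$ norm at most $\exp(|\operatorname{Im}z|^2\|\theta'\|^2)$. By (B.11) and $\xi\le s^{-1/2}$, we get $|\Theta(z)|\le K/\sqrt s$ for all real $z$, and also whenever $|z|\,\|\theta'\|\le1$.

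Since $\Theta(0)=0$, the Schwarz lemma gives $|\Theta(1)|\le Ks^{-1/2}\min(1,\|\theta'\|)$. The coordinate $x_1$ contributes a further factor $|\sin\theta_1|\le\min(1,\|\theta\|)$. Coordinates outside $S$ contribute factors of modulus at most one. ∎

### B.5 Proofs of Theorems 3–5

*Proof of Theorem 3.* A mixed neuron with unit core entries and suitable signs satisfies
$$\langle f_c+\rho f_s,\sigma_w\rangle=\nu+\rho\xi.$$
Its norm is $N_c(\nu+\tau)$, so $\rho^*\le\tau/\xi$.

Put $b=\rho\xi$ and assume $b\ge\tau$. With $g$ as in Lemma 5, define
$$q_1=\rho\,\frac{\tau-b}{1-b^2}\,g,\qquad q_2=\rho\,\frac{1-\tau b}{1-b^2}\,x_1g.$$
If $s=1$, both vanish. If $\rho\le\kappa\sqrt s/c$, then $\rho\le\kappa$ and $b\le\kappa/c$. Since $|g|\le2$, Lemma 5 shows that $q_1,q_2$ satisfy the hypotheses of Lemma 4 for a small absolute constant $\kappa$.

Choose $c_0\ge c_1$ so large that $\tau/\xi<\kappa\sqrt s/c$ for all $c\ge c_0$. By (A.1), this can be done uniformly in $s$. At $\rho=\tau/\xi$, the function in Lemma 4 is exactly $f_c+\rho f_s$. Hence $\rho^*=\tau/\xi$.

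Now let $\rho>\rho^*$ be in the stated range. Let $h=\gamma_cf_c+\gamma_1x_1$ be as in the theorem, and put $\phi_\pm=\phi(-\gamma_c\mp\gamma_1)$. Then $0<\phi_+<\phi_-\le\frac12$, so $\gamma_c\ge\gamma_1>0$. The residual is
$$r_h=\varepsilon N_c\,(f_c+\rho f_s)\,\frac{(1-\tau b)+(\tau-b)f_cx_1}{1-b^2}=\varepsilon N_c\big[(1+q_1)f_c+\tau x_1+q_2\big].$$
Write
$$h=(\gamma_c-\nu\gamma_1)f_c+\gamma_1(\nu f_c+x_1).$$
By Lemma 2, this is computed by $2^{c+1}$ neurons at cost $N_c(\gamma_c+\tau\gamma_1)$, which equals $\langle r_h,h\rangle/\varepsilon$. Lemmas 1 and 4 complete the proof. ∎

*Proof of Theorem 4.* Write $f_s=\sum_j\ell_jx_j+f'$, where $f'$ is orthogonal to affine functions. Taylor's formula gives
$$|\mathbb E[f'e^{i\theta\cdot x}]|\le\|f'\|_\infty\min(1,\|\theta\|^2).$$
Suppose $\rho\|f'\|_\infty\le\zeta/c$. Apply Lemma 4 with $\pm x_j$ in the role of $x_1$. It shows that $f_c\pm\tau x_j+\rho f'\in\mathcal K$ for every $j\in S$. If also $\rho\sum_j|\ell_j|\le\tau$, convexity gives $f_c+\rho f_s\in\mathcal K$. This proves both lower bounds.

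If $\ell_j\ne0$, a mixed neuron built on $x_j$ gives $\rho^*\le\tau/|\ell_j|$. In all cases, some fixed neuron depending only on $x_S$ has nonzero correlation with $f_s$. This gives $\rho^*=O(1/N_c)$. ∎

*Proof of Theorem 5.* Apply Lemma 4 with $q_1=q_2=0$. On the unit sphere, $|\langle f_c+\tau x_1,\sigma_w\rangle|$ has finitely many maximizers and falls at least linearly with the distance from them. Replacing $\tau$ by $\tau+t$ changes the inner product by $t$ times a Lipschitz function.

So there is $t_0>0$ such that, for $0<t<t_0$, every new maximizer is one of the old ones. The perturbation raises the value at tight mixed neurons and leaves it unchanged at core neurons. Hence the new maximizers are the tight mixed neurons, and the maximum is
$$(\nu+\tau+t)/\sqrt{c+4}.$$

Let $h=\gamma(\nu f_c+x_1)$. Its residual is given by (B.4), with
$$\phi_+=\phi(-\gamma(1+\nu)),\qquad\phi_-=\phi(\gamma(1-\nu)).$$
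As $\gamma$ increases from $0$ to $\infty$, the ratio $r_s/r_c$ decreases continuously from $\rho$ to $-1$. It therefore lies in $(\tau,\tau+t_0)$ on a nonempty open interval of positive $\gamma$. On that interval, set
$$\varepsilon=\frac{\nu r_c+r_s}{\sqrt{c+4}}=\frac{(1+\nu)\lambda\phi_+-(1-\nu)(1-\lambda)\phi_-}{\sqrt{c+4}}.$$
This is positive, continuous and strictly decreasing in $\gamma$, so it ranges over an open interval.

Lemma 1 applies with $\Gamma=\gamma\sqrt{c+4}$. Every minimizer computes $h$, and all its nonzero neurons are tight mixed neurons. Since $0<\nu<1$, the four values of $h$ are distinct and determine $f_c$.

By Lemma 4, each of these neurons is orthogonal to $f_c-\nu x_1$. So is the constant function. Hence every $h'$ in their span satisfies
$$0=2\langle f_c-\nu x_1,h'\rangle=(1-\nu)\,\mathbb E_{\mathcal D_{\rm same}}[yh']+(1+\nu)\,\mathbb E_{\mathcal D_{\rm diff}}[yh'].\qquad∎$$
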